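# NEAREST NEIGHBOR RANKING AND SELECTION WITH COVARIATES: SHARP CONFIDENCE THRESHOLDS FOR SEPARABLE PROCEDURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ranking and selection (R&S) with covariates can be treated as classification: an R&S procedure labels covariate values offline, and the nearest labels vote when a decision is needed. Keslin et al. (2022) proved that this vote is consistent when the procedure's error probability $\alpha$ is below $1/p$, where $p$ is the number of systems. We remove this dependence on $p$ for *separable* procedures, which score each independently simulated system from its own output. For them, an indifference-zone guarantee with $\alpha<1/2$ gives consistency at almost every covariate value, with no continuity assumption. If the means are continuous, then $\alpha\le0.357$ gives consistency at every point of the support, with a finite-sample bound. We identify the exact threshold for both statements. For unrestricted procedures and continuous means, we also determine the best worst-case limiting error attainable from the labels, for every $\alpha$ and $p$.

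## 1 INTRODUCTION

A ranking and selection (R&S) procedure uses simulation to choose one of $p$ systems. A choice is *good* if its mean is within $\delta$ of the largest mean, and *bad* otherwise. Many procedures promise a probability of good selection (PGS) of at least $1-\alpha$. In R&S with covariates (R&S+C), the means depend on information that arrives too late for further simulation, so the experiments must be run in advance.

Keslin et al. (2022) proposed running an R&S procedure at each of $m$ design points and storing the selections as labels. When the covariate is revealed, its $k$ nearest neighbors (KNN) in the design vote. Their main theorem says that the PGS of the vote tends to one if the means are continuous and $\alpha<1/p$.

The last condition is restrictive: at the customary level $\alpha=0.05$, it allows at most 19 systems. It guards against vote splitting. Even when 95% of the votes go to good systems, they may be spread so thinly that a bad system finishes first.

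This paper determines when that can happen. Call a procedure *separable* if it computes a score for each system from that system's own output and selects the highest score. The procedures of Bechhofer (1954), Dudewicz and Dalal (1975), and Rinott (1978) are examples. For separable procedures and independently simulated systems, we prove three results.

1. If $\alpha<1/2$, the KNN classifier is consistent at almost every covariate value, and its expected PGS tends to one. This holds for every $p$ and without continuity. The procedure needs only an indifference-zone guarantee, which is weaker than a PGS guarantee.
2. With continuous means, the classifier is consistent at every point of the support if $\alpha<\alpha_p$, where $\alpha_p>0.357$ solves an explicit equation.
3. Neither threshold can be raised. Above $1/2$, no classifier based on the labels is consistent for all such procedures.

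The weaker requirement on $\alpha$ changes the order of the simulation effort at a design point. Given a bound on the variances, a separable procedure attains a fixed PGS with $O(p)$ expected replications. Guaranteeing $\alpha<1/p$ takes order $p\log p$ in the worst case.

Some restriction on the procedure is necessary. We show that an ordinary screen-then-select procedure with a valid 95% guarantee can drive the PGS of the vote to zero. We also find exactly what can be achieved from the labels when only their PGS is known. The results for separable procedures do not cover pairwise elimination procedures such as KN (Kim and Nelson 2001).

Section 2 reviews related work. Section 3 gives the guarantees, and Section 4 evaluates their sharpness on explicit problems.

## 2 LITERATURE

Shen et al. (2021) obtain frequentist guarantees for R&S+C when the means are linear in the covariate. Keslin et al. (2022) avoid a model for the means, and we use their classifier and their argument for localizing the neighbors. In subsequent work, Keslin et al. (2025) prove that a design with a pointwise PGS guarantee exists, and they derive a post-experiment bound on the optimality gap. Our question is how much confidence the individual labels need for their vote to become reliable.

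Vote splitting also arises outside simulation. Qian et al. (2024) analyze voting over solutions of subsampled optimization problems. Their bound for the plain vote requires the most probable solution to be more likely than all bad solutions together, which a PGS guarantee alone ensures only for $\alpha<1/p$. Their alternative method evaluates the candidates on data again. Vaidya et al. (2026) describe the same failure for language models with many valid answers and address it with a verifier. We know of no earlier threshold that is independent of $p$ for the plain vote over general separable procedures.

The almost-everywhere convergence of nearest neighbor averages is classical (Devroye 1981). It reduces consistency to the question of whether the most probable label is good. Nelson and Matejcik (1995) and Eckman and Henderson (2021) give conditions under which indifference-zone guarantees imply PGS guarantees, but a bound on the total probability of bad labels does not settle that question. The main new ingredient here is Lemma 1, which compares individual selection probabilities.

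## 3 R&S+C AS CLASSIFICATION WITH MANY SYSTEMS

Fix $p\ge2$, $\delta>0$ and $\alpha\in(0,1)$, and write $n=p-1$. At covariate value $\boldsymbol x$, the replications of system $j$ are i.i.d. $N(\mu_j(\boldsymbol x),\sigma_j^2(\boldsymbol x))$, with measurable means and positive measurable variances. The set of good systems is
$$\mathscr G(\boldsymbol x)=\{j:\max_i\mu_i(\boldsymbol x)-\mu_j(\boldsymbol x)\le\delta\}.$$
Let $R(\boldsymbol x)$ be the label returned by the R&S procedure. Let $\pi(\boldsymbol x)$ be the vector of probabilities $\pi_j(\boldsymbol x)=\Pr\{R(\boldsymbol x)=j\}$, which we take to be measurable in $\boldsymbol x$.

Given $\boldsymbol x_0$, let $N_j$ count the labels equal to $j$ among its $k$ nearest design points. The classifier $\mathrm{KNN}(\boldsymbol x_0)$ returns any maximizer of $N_j$.

### 3.1 Separable Procedures

A procedure is **separable** if it selects the system with the largest of $p$ real scores $S_1,\dots,S_p$, breaking ties uniformly at random. The score $S_j$ is a measurable function of the output sequence of system $j$ and of random numbers private to that system. The same function is used for every system and covariate value. It may depend on $p$, $\alpha$ and $\delta$.

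For example, Rinott's score is a sample mean whose sample size depends on the system's own first-stage variance. Scores need not be unbiased, normally distributed, or stochastically ordered by the means.

Our guarantees involve the quantities
$$b=1-(1-\alpha)^{1/n},\qquad a=\frac{\alpha-b}{1-\alpha},\qquad c=1-a-pb. \tag{1}$$
Since $a=(1-\alpha)^{1/n-1}-1\ge0$, the quantity $c$ is strictly decreasing in $\alpha$. It equals $1$ at $\alpha=0$ and $-(p-2)b$ at $\alpha=1/2$. Let $\alpha_p\in(0,1/2]$ be its unique zero. For instance, $\alpha_2=1/2$ and $\alpha_3\approx0.411$. Moreover,
$$a+pb=\frac{\alpha(1-b)}{1-\alpha}+nb<\frac{\alpha}{1-\alpha}-\log(1-\alpha),$$
and the left side converges to the right side as $p\to\infty$. The right side equals one at $\alpha_\infty\approx0.3578$. Hence $\alpha_p>\alpha_\infty>0.357$ for all $p$, and $\alpha_p\to\alpha_\infty$.

### 3.2 R&S+C Guarantees

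We use the following assumptions.

**(A1):** The covariate $\boldsymbol X$ and the design points $\boldsymbol X_1,\dots,\boldsymbol X_m$ are i.i.d. with distribution $F$ on $\mathscr X\subseteq\mathbb R^d$.

**(A2):** Given the design, the R&S runs at the $m$ design points are independent.

**(A3):** Neighbors are determined by Euclidean distance, with distance ties broken at random.

**(A4):** The systems are simulated independently, and the procedure is separable.

**(A5):** Whenever $\mu_i(\boldsymbol x)-\mu_j(\boldsymbol x)>\delta$, the procedure applied at $\boldsymbol x$ to one copy of system $i$ and $p-1$ independent copies of system $j$ selects the copy of $i$ with probability at least $1-\alpha$.

Assumption (A5) is a special case of the usual indifference-zone guarantee. It therefore also holds for any procedure that guarantees PGS $\ge1-\alpha$ over all independent normal configurations.

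Call $\boldsymbol x_0\in\mathscr X$ a *support point* if every ball around it has positive probability. Call a support point *regular* if
$$\omega(r):=\mathrm E\big[\|\pi(\boldsymbol X)-\pi(\boldsymbol x_0)\|_1\ \big|\ \|\boldsymbol X-\boldsymbol x_0\|\le r\big]\to0\quad\text{as }r\downarrow0 .$$
By the Lebesgue–Besicovitch differentiation theorem, $F$-almost every point is regular, for any $F$ and any measurable $\pi$ (Evans and Gariepy 1992, Section 1.7).

**Theorem 1** Suppose that (A1)–(A5) hold.

(a) Let $\alpha<1/2$, $k\to\infty$ and $k/m\to0$. Then at every regular point $\boldsymbol x_0$, and so at $F$-almost every point,
$$\Pr\{\mathrm{KNN}(\boldsymbol x_0)\in\mathscr G(\boldsymbol x_0)\}\to1. \tag{2}$$
In addition, $\Pr\{\mathrm{KNN}(\boldsymbol X)\in\mathscr G(\boldsymbol X)\}\to1$.

(b) Let $\alpha<\alpha_p$, and let the means be continuous. For every support point $\boldsymbol x_0$ there is a $q>0$ such that, for all $k\le mq$,
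$$\Pr\{\mathrm{KNN}(\boldsymbol x_0)\notin\mathscr G(\boldsymbol x_0)\}\le \exp\Big\{-2m\Big(q-\frac km\Big)^2\Big\}+(p-1)\exp\Big\{-\frac{c^2k}{6p}\Big\}. \tag{3}$$
In particular, (2) holds at every support point when $k\to\infty$ and $k/m\to0$.

The proof rests on two inequalities at a single covariate value, which we suppress from the notation. They hold whatever the other $p-2$ systems are.

**Lemma 1** Suppose that (A4) and (A5) hold and that $\mu_i-\mu_j>\delta$. Then

(i) $\pi_j\le b+a\pi_i$;

(ii) if $\alpha<1/2$, then $\pi_j<\max\{\pi_i,1/p\}$.

*Proof.* **Step 1: Reduction to three variables.** Attach an independent uniform tie-breaker to each score, and map each pair (score, tie-breaker) through
$$\psi(s,w)=\Pr\{S_j<s\}+w\Pr\{S_j=s\}.$$
This is the distributional transform of $S_j$, and it is nondecreasing in the lexicographic order. Let $U$ and $V$ be the transformed scores of $j$ and $i$. Let $T$ be the largest transformed score of the other systems, with $T=0$ if $p=2$. These three variables are independent. The variable $U$ is uniform on $[0,1]$, so it almost surely ties with neither of the others.

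Let $H$ be the cdf of $V$, and define
$$g(t)=\Pr\{U>\max(V,t)\}=\int_t^1H(u)\,du,\qquad f(t)=\Pr\{V>\max(U,t)\}=1-tH(t)-g(t).$$
Then
$$\pi_j=\mathrm E g(T),\qquad \pi_i\ge \mathrm Ef(T). \tag{4}$$
By (A5), the maximum of $n$ independent uniforms exceeds $V$ with probability at most $\alpha$. That is,
$$\mathcal E(H):=\int_0^1nu^{n-1}H(u)\,du\le\alpha .$$

For $0\le y\le A$, put
$$\Phi(A,y)=A\,[1-(1-y/A)^n],\qquad\Phi(0,0)=0.$$
This is the perspective of an increasing concave function that vanishes at zero. Thus $\Phi$ is jointly concave, nondecreasing in $A$, and strictly increasing in $y$. In particular, $\Phi(A,y)\ge\Phi(y,y)=y$.

Both $H$ and $nu^{n-1}$ are nondecreasing. If $H$ has average $B$ on $[s,t]$, Chebyshev's integral inequality therefore gives
$$\int_s^tnu^{n-1}H(u)\,du\ge B(t^n-s^n). \tag{5}$$
For $t<1$, let $A=g(t)/(1-t)$ be the average of $H$ on $[t,1]$. From $H(t)\le A$ and (5),
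$$f(t)\ge1-A,\qquad \mathcal E(H)\ge A(1-t^n)=\Phi(A,g(t)). \tag{6}$$

**Step 2: Proof of (i).** We claim that $g(t)\le b+a(1-A)$ for $t<1$. If $A\le\alpha$, then
$$g(t)\le A\le\alpha=b+a(1-\alpha)\le b+a(1-A).$$
If $A>\alpha$, the point $(A,b+a(1-A))$ lies on the segment joining $(\alpha,\alpha)$ to $(1,b)$. Since $\Phi=\alpha$ at both ends, concavity and (6) give
$$\Phi(A,b+a(1-A))\ge\alpha\ge\Phi(A,g(t)).$$
The claim follows by strict monotonicity. By (6), $g(t)\le b+af(t)$, and this also holds at $t=1$. Now apply (4).

**Step 3: A constant value of $T$.** Let $Q=\{(x,y):y\ge x,\ y\ge1/p\}$. We show that, for any cdf $H$ on $[0,1]$,
$$(f(t),g(t))\in Q\text{ for some }t\quad\Longrightarrow\quad\mathcal E(H)\ge1/2. \tag{7}$$
First,
$$\Phi(1-1/p,1/p)=\frac n{n+1}\big[1-(1-1/n)^n\big]\ge\frac12. \tag{8}$$
The values for $n=1,2,3$ are $1/2$, $1/2$ and $19/36$. For $n\ge4$ the value is at least $\frac45(1-e^{-1})>\frac12$.

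Now suppose $(f(t),g(t))\in Q$, so that $t<1$, and put $y=g(t)$. If $y\ge1/2$, then (6) gives $\mathcal E(H)\ge y\ge1/2$. Otherwise $A\ge1-f(t)\ge1-y$, so $\mathcal E(H)\ge\Phi(1-y,y)$. This expression is concave in $y\in[1/p,1/2]$ and at least $1/2$ at both ends. This proves (7).

**Step 4: Reduction to two values of $T$.** Suppose that (ii) fails. Then $\mathcal E(H)<1/2$, and $(\mathrm Ef(T),\mathrm Eg(T))\in Q$ by (4). This point belongs to the convex hull of $C=\{(f(t),g(t)):0\le t\le1\}$, and hence to a possibly degenerate triangle with vertices in $C$. Moving vertically upward keeps a point in $Q$, so some edge of the triangle meets $Q$.

By (7), neither endpoint of this edge is in $Q$. The two endpoints cannot violate the same inequality defining $Q$. Since an interior point of the edge satisfies both inequalities, the endpoints can be written $(f_1,g_1)=(f(s),g(s))$ and $(f_2,g_2)=(f(t),g(t))$, with
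$$f_2<g_2<1/p<g_1<f_1 .$$
As $g$ is nonincreasing and $g_2>0$, we have $0\le s<t<1$. The edge has slope in $(0,1)$ and meets $Q$, so it passes through or above $(1/p,1/p)$. Therefore
$$\frac{1/p-g_2}{1/p-f_2}\le\frac{g_1-1/p}{f_1-1/p}. \tag{9}$$

Let $A$ and $B$ be the averages of $H$ on $[t,1]$ and $[s,t]$, respectively. Set
$$\Delta=A-1+\frac1p,\qquad \lambda=\frac{1/p-g_2}{\Delta},\qquad z=\frac{g_1-g_2}{\lambda t}.$$
By (6), $\Delta\ge1/p-f_2>0$, so $0<\lambda<1$. Then (9) gives $g_1-1/p\ge\lambda(f_1-1/p)$, which rearranges to $tz\ge f_1-1+A$. We know that $f_1>1/p$. Because $H(s)\le B$, we also have $f_1\ge1-A+t(A-B)$. These two bounds on $f_1$ yield
$$z>z_0:=\Delta/t,\qquad B\ge A-z. \tag{10}$$
Finally, $\lambda z=B(1-s/t)$. Applying (5) on $[s,t]$ and on $[t,1]$ gives
$$\mathcal E(H)\ge A(1-t^n)+t^n\Phi(B,\lambda z). \tag{11}$$

**Step 5: The contradiction.** Put $z_1=A/(1+\lambda)$, and define the concave function
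$$h(w)=A(1-t^n)+t^n\Phi(A-w,\lambda w),\qquad0\le w\le z_1.$$
If $z\ge z_1$, then $\Phi(B,\lambda z)\ge\lambda z_1$, and (11) gives $\mathcal E(H)\ge h(z_1)$. If $z<z_1$, then (10) and (11) give
$$\mathcal E(H)\ge h(z)\ge\min\{h(z_0),h(z_1)\}.$$
It remains to show that these endpoint values are at least $1/2$.

When $z_0<z_1$, put $s_0=t[1-\lambda z_0/(A-z_0)]\in(0,t)$. Let $H_0$ be the cdf equal to $0$ on $[0,s_0)$, to $A-z_0$ on $[s_0,t)$, and to $A$ on $[t,1)$. Then $h(z_0)=\mathcal E(H_0)$. The functions $f$ and $g$ associated with $H_0$ satisfy
$$f(s_0)=1-A+tz_0=1/p,\qquad g(s_0)=g_2+\lambda tz_0=1/p.$$
Hence $h(z_0)\ge1/2$ by (7).

For the other endpoint,
$$h(z_1)=\frac{\lambda A+\Phi\big(A,\ 1/p-\lambda(A-1+1/p)\big)}{1+\lambda}.$$
For fixed $\lambda$, the right side is concave in $A\in[1-1/p,1]$. At $A=1-1/p$ it is at least $1/2$ by (8). At $A=1$, concavity, monotonicity and (8) give
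$$\Phi(1,(1-\lambda)/p)\ge(1-\lambda)\Phi(1,1/p)\ge(1-\lambda)/2,$$
so the right side is again at least $1/2$. Thus $\mathcal E(H)\ge1/2$ in every case, a contradiction. □

*Proof of Theorem 1.* (a) Apply Lemma 1(ii) with $i$ a best system at $\boldsymbol x_0$. Since $\max_l\pi_l(\boldsymbol x_0)\ge1/p$, every bad $j$ satisfies $\pi_j(\boldsymbol x_0)<\max_l\pi_l(\boldsymbol x_0)$. It thus suffices to show that $N_l/k\to\pi_l(\boldsymbol x_0)$ in probability for each $l$. We include this standard argument for completeness.

Apply the distributional transform to the distances $\|\boldsymbol X_\ell-\boldsymbol x_0\|$ and their tie-breakers. This gives i.i.d. uniforms $Z_\ell$, whose $k$ smallest values identify the neighbors. Let $u=2k/m$, and let $r_u$ be the $u$-quantile of the distance. Then $r_u\to0$ because $\boldsymbol x_0$ is a support point.

Given $Z_\ell\le u$, the law of $\boldsymbol X_\ell$ is a mixture of $F$ conditioned on the open ball and on the closed ball of radius $r_u$. An open ball is an increasing union of closed balls. Therefore, with $\omega(0)=0$,
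$$\mathrm E\Big[\frac1k\sum_{\text{neighbors }\ell}\|\pi(\boldsymbol X_\ell)-\pi(\boldsymbol x_0)\|_1\Big]\le2\sup_{r\le r_u}\omega(r)+2\Pr\{\mathrm{Binomial}(m,u)<k\}\to0.$$
Given the design, $N_l/k$ has variance at most $1/(4k)$. This proves (2). The statement for a random covariate follows by bounded convergence.

(b) Let $i$ be a best system at $\boldsymbol x_0$. By continuity, there is a ball around $\boldsymbol x_0$ on which $\mu_i-\mu_j>\delta$ for all $j\notin\mathscr G(\boldsymbol x_0)$. Let $q>0$ be its probability. By Hoeffding's inequality, the first term of (3) bounds the probability that some neighbor lies outside this ball.

Condition on a design with all $k$ neighbors inside the ball, and fix a bad $j$. Since $\alpha<\alpha_p$, we have $0<c<1$ and $0\le a<1$. Put $z=c/3$ and $w=(1+z)(1-az)$. The bounds $\log(1+z)\ge z-z^2/2$ and $\log(1-az)\ge-az-z^2$ give
$$\log w-pbz\ge cz-\tfrac32z^2=c^2/6 .$$
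In particular, $w>1$.

Let $M=(1+z)^{N_j}(1-az)^{N_i}$. By independence and Lemma 1(i),
$$\mathrm EM=\prod_{\text{neighbors }\ell}\big[1+z\{\pi_j(\boldsymbol X_\ell)-a\pi_i(\boldsymbol X_\ell)\}\big]\le e^{kbz}.$$
If $j$ wins the vote, then $N_j\ge N_i$ and $N_j\ge k/p$, so $M\ge w^{N_j}\ge w^{k/p}$. By Markov's inequality, this has probability at most $e^{-c^2k/(6p)}$. Summing over the bad systems proves (3). □

**Remark 1** The proof of (b) uses (A4) and (A5) only through an inequality $\pi_j\le b+a\pi_i$ with $a,b\ge0$ and $a+pb<1$. It also permits any rule for distance ties that ignores the labels. Every procedure with PGS $\ge1-\alpha$ satisfies the inequality with $(a,b)=(0,\alpha)$. For $\alpha<1/p$, this recovers the theorem of Keslin et al. (2022), including common random numbers, and adds the bound (3) with $c=1-p\alpha$.

**Remark 2** Suppose the means and variances are continuous and the procedure stops almost surely. Then every support point is regular, so $\alpha<1/2$ suffices at all of them. Indeed, the probability of stopping within a fixed number of replications and selecting $j$ is continuous in the normal parameters. Each $\pi_j$ is therefore lower semicontinuous. Since the $\pi_j$ sum to one, they are continuous.

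### 3.3 Simulation Effort at a Design Point

Separability does not rule out adaptive sampling, because the largest score can be found without finishing the others. The following procedure has the optimal order of effort achieved by median elimination (Even-Dar et al. 2006). It draws on the running-minimum view of greedy sampling in Li et al. (2023) and on the use of a small random subset of systems in Hassidim et al. (2020).

**Proposition 1** For independent normal systems with variances at most a known $\sigma^2$, there is a separable procedure with PGS $\ge1-\alpha$ that uses $O\big(p[1+\sigma^2\delta^{-2}\log(2/\alpha)]\big)$ expected replications, uniformly in the means.

*Proof.* Put $\eta=2\sigma^2\log(2/\alpha)/\delta$ and $L=\lceil128\sigma^2\delta^{-2}\log(2p/\alpha)\rceil$. Let $\bar Y_j(\ell)$ be the mean of the first $\ell$ outputs of system $j$. With independent $\xi_j\sim\mathrm{Bernoulli}(p^{-1/2})$, define
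$$S_j=\min_{1\le\ell\le L}\{\bar Y_j(\ell)+\eta/\ell\}+\xi_j\delta/2 .$$
By the exponential martingale inequality, the minimum is below $\mu_j-\delta/4$ with probability at most $e^{-\eta\delta/(2\sigma^2)}=\alpha/2$. Since $\eta/L\le\delta/8$,
$$\Pr\{S_j>\mu_j+3\delta/4\}\le\Pr\{\bar Y_j(L)>\mu_j+\delta/8\}\le\alpha/(2p).$$
Applying the first bound to a best system and the second to all bad systems proves the PGS guarantee.

To find the largest score, give each system a provisional score computed from its outputs so far, initially $+\infty$. Repeatedly sample the current leader, and stop when the leader already has $L$ outputs. Provisional scores only decrease, so this leader has the largest final score, which is almost surely unique.

Order the systems by decreasing mean. Call $j$ an *anchor* if $\xi_j=1$ and $S_j\ge\mu_j+\delta/4$. These events are independent, and each has probability at least $p^{-1/2}/2$. In expectation, at most $2\sqrt p$ systems precede the first anchor (counting all systems if there is none), and $\sqrt p$ systems have $\xi_j=1$. Together these use at most $3\sqrt p\,L$ expected replications.

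Any other system $j$ has $\xi_j=0$ and follows an anchor. It is therefore never sampled again once $\bar Y_j(\ell)+\eta/\ell<\mu_j+\delta/4$. The expectation of the first such $\ell$ is at most
$$1+\frac{8\eta}{\delta}+\sum_{\ell\ge1}e^{-\ell\delta^2/(128\sigma^2)}\le1+\frac{8\eta}\delta+\frac{128\sigma^2}{\delta^2}.$$
Summing over the systems and using $\sqrt p\log p=O(p)$ completes the proof. □

In contrast, any procedure with PGS $\ge1-\alpha$ for all mean vectors and common variance $\sigma^2$ needs at least $(p-1)\sigma^2\log(1/(4\alpha))/(4\delta^2)$ expected replications when the means are equal. This is the standard change-of-measure bound (Mannor and Tsitsiklis 2004; Kaufmann et al. 2016, Lemma 1), obtained by raising by $2\delta$, one at a time, each mean with $\pi_j\le1/2$. For $\alpha<1/p$ it is of order at least $p\log p$. This comparison concerns one design point, and we make no optimality claim for the total budget.

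### 3.4 Guarantees Without Separability

Suppose now, as in Keslin et al. (2022), that all we know about the procedure is
$$\Pr\{R(\boldsymbol x)\in\mathscr G(\boldsymbol x)\}\ge1-\alpha\quad\text{for all }\boldsymbol x\in\mathscr X. \tag{12}$$
For a nonempty family $\mathscr J$ of proper subsets of $\{1,\dots,p\}$, let
$$\operatorname{val}(\mathscr J)=\min_\nu\max_{J\in\mathscr J}\nu(J),$$
where $\nu$ ranges over distributions on the systems. Let $\mathscr V_p$ be the finite set consisting of these values and $1$. Write $v$ for its largest element not exceeding $\alpha$, and $v^+$ for its smallest element above $\alpha$.

**Theorem 2** Assume (A1)–(A3), (12), and continuous means. There is a randomized classifier based on $N_1,\dots,N_p$ whose probability of a bad selection at any support point is at most
$$v+e^{-2m(q-k/m)^2}+e^{-2k(v^+-\alpha)^2}$$
for $k\le mq$, with $q$ as in Theorem 1(b). Conversely, for every classifier that sees only the design and labels, some problem and procedure satisfying these assumptions make the limit superior of this probability at least $v$.

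*Proof.* Let $\widehat\nu_j=N_j/k$ and $\widehat{\mathscr J}=\{J:\widehat\nu(J)<v^+\}$. Draw the selection from a distribution attaining $\operatorname{val}(\widehat{\mathscr J})$. Using $\widehat\nu$ in the minimum shows that this value is below $v^+$, so it is at most $v$. The conditional error probability is thus at most $v$ whenever the set of bad systems at $\boldsymbol x_0$ belongs to $\widehat{\mathscr J}$.

If all neighbors lie in the ball used for Theorem 1(b), each label is bad at $\boldsymbol x_0$ with probability at most $\alpha$. Two applications of Hoeffding's inequality now give the bound.

For the converse, take $\mathscr J$ with value $v$ and an optimal $\nu$. For each $J\in\mathscr J$, consider the problem with constant means $\mu_j=-2\delta I(j\in J)$. Drawing labels from $\nu$ satisfies (12) on each of these problems and gives the same data distribution on all of them. By the minimax theorem, some distribution on $\mathscr J$ makes every fixed system bad with probability at least $v$. So for every $m$, one of these finitely many problems has error probability at least $v$. □

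We have $v=0$ exactly when $\alpha<1/p$. A family that misses some system has value zero, a family that covers all systems has value at least $1/p$, and the singletons attain $1/p$.

Also, $r/s\in\mathscr V_p$ for integers $0<r<s\le p$: take the $r$-subsets of $\{1,\dots,s\}$ and add $\{s+1,\dots,p\}$ to each. For $\alpha=0.05$ and $p\ge20$, therefore, (12) alone cannot guarantee a limiting PGS above $0.95$ for any classifier. For separable procedures, Theorem 1 gives a limit of one.

## 4 ANALYTICAL EVALUATION

We evaluate Theorem 1 on two families of problems. The first tests its thresholds, and the second tests the role of separability.

### 4.1 Least Favorable Problems

**Theorem 3** In each case below, there is a separable procedure that has PGS $\ge1-\alpha$ for all independent normal configurations and has the stated property.

(a) If $\alpha>1/2$, there are two problems with constant means and variances such that, for every $m$, any classifier that sees only the design and labels has PGS at most $1/2$ on one of them.

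(b) If $p\ge3$ and $\alpha>\alpha_p$, there is a problem with constant means and a support point at which the PGS of KNN tends to zero as $k\to\infty$.

Since $\alpha_2=1/2$, both thresholds in Theorem 1 are sharp for every $p$. We make no claim when $\alpha$ equals a threshold.

*Proof.* Rescale so that $\delta=1$. Fix $\gamma\in(0,1)$ and $\varepsilon>0$, and let $a_\gamma,b_\gamma,c_\gamma$ be the quantities (1) with $\gamma$ in place of $\alpha$.

For each system, use the two-stage method of Stein (1945) to obtain an estimate $\widehat\mu$ with $\Pr\{|\widehat\mu-\mu|>0.04\}\le\varepsilon/(2p)$. Flag the system if its first-stage sample variance exceeds $2$. Take the first stage large enough that a system with variance $1$ is flagged, or one with variance $4$ is not, with probability at most $\varepsilon/(2p)$.

If $|\widehat\mu|>0.6$, assign the score $\widehat\mu+10\operatorname{sign}(\widehat\mu)$. Otherwise use Table 1, randomizing independently across systems.

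Table 1: Scores for the least favorable procedure.

| Zone | Not flagged | Flagged |
|---|---|---|
| High: $0.3<\widehat\mu\le0.6$ | 2 with probability $\gamma$, otherwise 7 | 4 |
| Middle: $-0.3\le\widehat\mu\le0.3$ | 0 | 5 |
| Low: $-0.6\le\widehat\mu<-0.3$ | 3 | 6 with probability $b_\gamma$, otherwise 1 |

Condition on the estimates and flags. The selected estimate is within $0.9$ of the largest unless a low system is selected while a high one exists. An unflagged high system outscores all low systems with probability at least $1-\gamma$. A flagged one does so with probability at least $(1-b_\gamma)^{p-1}=1-\gamma$. Since $0.9+0.08<1$, the PGS is at least $1-\gamma-\varepsilon$ in every configuration.

(a) Take unit variances and means $(0.55,-0.55,-2,\dots,-2)$, so that only system 1 is good. The label distribution is within $\varepsilon$ of $(1-\gamma,\gamma,0,\dots,0)$ in total variation. Choose $\varepsilon$ with $1/2+3\varepsilon<\alpha$. The difference $\pi_1-\pi_2$ is continuous in $\gamma$ and changes sign on $[1/2-2\varepsilon,1/2+2\varepsilon]$. Choose $\gamma$ in this interval with $\pi_1=\pi_2$.

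Exchanging the first two means leaves the label distribution unchanged, but makes system 2 the only good system. The PGS values of any classifier on the two problems therefore sum to at most one.

(b) Choose $\gamma$ with $\alpha_p<\gamma<\min(\alpha,1/2)$, and put $\theta=1/[p(1-\gamma)]\in(0,1)$. Let $F$ have density $\theta$ on $[-1,0)$ and $1-\theta$ on $[0,1]$. Take means $(0.55,-0.55,0,\dots,0)$, so that system 2 is bad. Let all variances equal $1$ for $x<0$ and $4$ for $x\ge0$.

The sign of the covariate is independent of its distance from $x_0=0$. The neighbors' labels are therefore i.i.d., with a distribution within $\varepsilon$ of
$$\theta\,(1-\gamma,\gamma,0,\dots,0)+(1-\theta)\Big(0,\ b_\gamma,\ \frac{1-b_\gamma}{p-2},\dots,\frac{1-b_\gamma}{p-2}\Big).$$
The first coordinate is $1/p$. The second is $b_\gamma+a_\gamma/p=(1-c_\gamma)/p>1/p$. The remaining coordinates are equal, and so are below $1/p$. For small enough $\varepsilon\le\alpha-\gamma$, system 2 is the unique most probable label, and it wins the vote with probability tending to one. □

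### 4.2 A Screen-then-Select Problem

Without separability, the vote can fail even for a conventional procedure. Consider the following variant of the two-stage approach of Nelson et al. (2001), with $\beta=\alpha/[2(p-1)]$.

1. Take $n_0\ge2$ replications of each system. Discard system $i$ if, for some $l$, the paired $t$ statistic for $\mu_l-\mu_i$ exceeds the upper $\beta$ quantile of the $t_{n_0-1}$ distribution.
2. Using fresh data and Stein's method, estimate each surviving mean to within $\delta/2$ with probability at least $1-\alpha/(2p)$. Select the largest estimate.

A best system survives with probability at least $1-\alpha/2$, so the PGS is at least $1-\alpha$ in every normal configuration.

**Proposition 2** If $p=2r+1$ for an integer $r\ge6/\alpha$, there is a problem with independent systems and constant means and variances on which KNN, using this procedure, has PGS tending to zero at every covariate value as $k\to\infty$.

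*Proof.* Take $r$ good systems distributed as $N(0,1)$ and $r$ distractors distributed as $N(-K,\sigma^2)$, with $K>2\delta$. Let system $p$ be distributed as $N(-2\delta,\sigma^4)$. Let $\tau_l$ be the one-sample $t$ statistic of the standardized first-stage noise of system $l$. These statistics are independent $t_{n_0-1}$ variables.

Fix $K$ and let $\sigma\to\infty$. The statistic comparing a distractor $l$ against any good system converges to $\tau_l$. The statistic comparing any other system against system $p$ converges to $-\tau_p$. Hence the probability that all good systems are discarded while system $p$ survives has limit inferior at least
$$[1-(1-\beta)^r](1-\beta)\ge\tfrac{23}{24}(1-e^{-\alpha/4})>\alpha/5 .$$
Here we used $r\beta=\alpha/4$ and $\beta\le1/24$.

The errors of Stein's estimates have tails bounded by those of a fixed multiple of a $t$ variable, uniformly in the variances. For large $K$, system $p$ therefore beats all surviving distractors with probability arbitrarily close to one. Taking $K$ and then $\sigma$ large gives $\pi_p>\alpha/6\ge1/r$. By symmetry, each good system is selected with probability at most $1/r$. The labels are i.i.d., so the law of large numbers completes the proof. □

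For $\alpha=0.05$ and $p=241$, this procedure yields a classifier whose PGS tends to zero. On the same problem and at the same confidence level, Rinott's procedure yields a classifier whose PGS tends to one. Which procedures with pairwise elimination or common random numbers admit a threshold independent of $p$ is not settled here.
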